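\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,mdframed,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\mdfsetup{frametitlealignment=\centering,leftmargin=23pt,rightmargin=23pt}

\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\rmin}{r_{\min}}
\newcommand{\eps}{\varepsilon}

\title{EIP-1559 Against a 100\% Miner:\\
Tight Bounds on Collusion Without Visible Censorship}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much can a cartel of all miners take under EIP-1559 without being
seen to censor? We allow arbitrary demand, fake transactions, off-chain
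agreements and binding threats. We assume that transactions have equal
size, that users can wait logarithmically many blocks, and that each
user, privately and independently with a fixed positive probability,
ignores the cartel and bids with a slowly rising fee cap. If no block
with spare room omits an eligible transaction, then in every equilibrium
user utility plus burned fees is at least $17/18$ of the welfare of
block-by-block market clearing, up to explicit error terms. The constant
is tight, and the guarantee degrades linearly with the number of blocks
that visibly censor. For first-price auctions, and for base fees that
are paid forward to miners, the corresponding constant is zero.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{TL;DR}

\subsection{A Brief Description of the Problem}

The incentive theorems in Roughgarden's analysis of EIP-1559~\cite{R20}
concern a miner who cares about a single block. That analysis also
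considers a cartel that mines every block, and finds that it can push
the base fee to its floor and charge the monopoly price. Part of the
reassurance offered there is an informal argument: miners seem to avoid
attacks that can be observed, and the fee burn makes it expensive to
disguise this attack with fake transactions.

How expensive? A full block is an excuse for leaving out any transaction
with a low tip, and a cartel can fill every other block forever without
raising the base fee. It can also threaten a user with a disguise that
it never has to pay for, because the user gives in.

This report gives a tight answer. Call a block \emph{incriminating} if
it has spare room and yet omits a transaction that offers to pay the
base fee. Call the users' total utility plus the burned fees the
\emph{public surplus}; it is the part of the welfare that miners do not
keep. We compare it with $\OPT$, the welfare obtained when every block
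is filled, up to the target size, with the most valuable transactions
that arrive for it.

\subsection{Six Key Takeaways}

The guarantees below are for equal-size transactions and Ethereum's
parameters. They assume that each user is \emph{stubborn} with some
fixed probability $\delta>0$, privately and independently. A stubborn
user makes no deals and follows a prescribed bidding rule. The first
three guarantees also assume that users can wait a number of blocks
logarithmic in the ratio between their value and the base fee floor.
Constants are stated without the error terms, which come from finite
block size, the start of the chain and the floor.

\begin{enumerate}
\item A cartel that produces no incriminating blocks leaves a public
surplus of at least $\frac{17}{18}\OPT$, for all demand and in every
equilibrium. The constant is the best possible.
(Theorem~\ref{t:main} and Proposition~\ref{p:tight})

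\item If such a cartel does not lose money, welfare is also at least
$\frac{17}{18}\OPT$. This covers honest miners facing strategic users.
(Corollary~\ref{c:welfare})

\item A cartel that takes more leaves evidence in proportion. Each
incriminating block weakens the guarantee by at most the largest
possible value of six target-size blocks. (Theorem~\ref{t:main})

\item A wait of about 20 blocks per factor of ten between value and
floor already gives $\frac78\OPT$, and this wait is optimal up to an
additive constant. The constant $\frac{17}{18}$ is proved for a wait
about twelve times as long.
(Theorem~\ref{t:main} and Proposition~\ref{p:patience})

\item If users cannot wait at all, demand is the same in every block,
and no block is incriminating, the tight constant is
$\ln\frac98/\ln\frac97\approx0.469$. (Theorem~\ref{t:impatient})

\item The guarantee depends on the burn. Returning a $\sigma$ fraction
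of base fees to miners multiplies the constant $\frac{17}{18}$ by
exactly $1-\sigma$. For a first-price auction the constant is zero.
(Section~\ref{ss:forward})
\end{enumerate}

\subsection{Organization of Report}

Section~\ref{s:background} reviews the mechanism and earlier work.
Section~\ref{s:model} defines the model, and Section~\ref{s:main} proves
the main theorem. Section~\ref{s:limits} shows that its constant is
tight and that it needs both patient and stubborn users.
Section~\ref{s:alt} treats other designs, Section~\ref{s:add} discusses
the scope of the results, and Section~\ref{s:conc} concludes.

\section{EIP-1559 and Miner Collusion}\label{s:background}

\subsection{The Mechanism}

There are $N$ blocks, and every transaction has size~1. The target block
size is an integer~$G$ and the maximum is~$2G$. Block~$k$ has a size
$g_k$ and a base fee $r_k$. Starting from $r_1\ge\rmin>0$,
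\begin{equation}\label{eq:update}
r_{k+1}=\max\left\{\rmin,\;
r_k\left(1+\eta\,\frac{g_k-G}{G}\right)\right\}.
\end{equation}
Ethereum uses $\eta=\frac18$. We allow any $\eta\in(0,\frac18]$ and
write $\beta=1+\eta$. A block of size $2G$ multiplies the base fee
by~$\beta$, and every block multiplies it by at least $1-\eta$.

A bid consists of a fee cap and a tip. It is valid for one block, and a
user can bid differently for the next one. A bid is \emph{eligible} for
block~$k$ if its cap is at least~$r_k$. If included, it pays the smaller
of its cap and $r_k$ plus its tip. Of this payment, $r_k$ is burned and
the miner gets the rest. The \emph{intended allocation rule} includes
all eligible transactions if they fit, and otherwise the $2G$ that pay
the most. As in the treatment of collusion in~\cite{R20}, miners have no
marginal costs.

\subsection{What Is Known?}\label{ss:known}

For a myopic miner, EIP-1559 is incentive compatible and proof against
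off-chain agreements~\cite{R20}. No nontrivial truthful single-block
mechanism with finite capacity has both properties~\cite{CRS24}; see
also~\cite{CS23}.

More powerful miners can exploit EIP-1559. Azouvi et al.~\cite{AGHH23}
show that a minority miner can profit by lowering the base fee with
empty blocks. Ganesh, Thomas and Weinberg~\cite{GTW24} show that a miner
can profit by threatening to censor users who refuse to pay an entry
fee. In the first attack, and in the second when the threat is carried
out, a block with spare room omits eligible transactions. We ask what
remains possible when such blocks are absent or rare. The restriction is
in the spirit of the safe deviations of Akbarpour and Li~\cite{AL20},
and of the single-block model of Shi, Chung and Wu~\cite{SCW23} in which
miners can add bids but cannot remove them.

The closest positive result is due to Babaioff and Nisan~\cite{BN25}.
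For the exponential version of~\eqref{eq:update} and patient bidders,
they obtain an $e^{-\eta}$ fraction of the offline optimal welfare,
given logarithmically many extra blocks and provided every block is a
maximal set of eligible transactions. They take bids as given and
measure welfare by declared values, and they leave strategic bidders as
a challenge. Here users are strategic, transactions can be fake, and we
bound how the surplus is divided as well as its total. Our main
benchmark is weaker than theirs; Section~\ref{ss:offline} treats offline
benchmarks.

It is well known that a long run of full blocks is exponentially
expensive~\cite{R20,But}. Berger, Felten and Fritsch~\cite{BFF26} find
the cheapest way to consume a given amount of gas under the exponential
rule. Stouka, Ma and Thiery~\cite{SMT25} study block stuffing and
bribery for a single block under inclusion lists. We know of no earlier
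equilibrium guarantee for EIP-1559 against a 100\% miner.

\subsection{An Informal Argument}

\begin{mdframed}[frametitle={Why a Hidden Monopoly Is Expensive}]
\begin{enumerate}
\item To exclude a user without leaving evidence, the cartel needs a
full block or a base fee above her cap.
\item Full blocks raise the base fee, and only blocks with spare room
lower it. To keep users from a low price for long, the cartel must
therefore keep the base fee high.
\item The total burn is essentially $G$ times the sum of the base fees,
whether the transactions are real or fake.
\item A user whose cap rises steadily catches low base fees without
having to predict them.
\item Any user can pretend to be stubborn. The cartel cannot punish her
for it without also paying to punish the truly stubborn users, who are
always present.
\end{enumerate}
\end{mdframed}

\section{A Model of the 100\% Miner}\label{s:model}

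\subsection{Users}

There are finitely many users, each with one transaction. User~$i$ has
an arrival block~$t_i$, a deadline $d_i\le N$ and a value
$v_i\in[0,H]$, where $H\ge\rmin$. She acts from block~$t_i$ on. Her
utility~$u_i$ is $v_i$ if she is included by her deadline and zero
otherwise, less her net payments on-chain and off-chain.

An \emph{instance} specifies these parameters, along with any signals
that users and miners receive about them. It is drawn from an arbitrary
joint distribution. Each user knows at least her own parameters.

\begin{definition}[Escalator]\label{d:esc}
Fix $\gamma>1$. For $p\ge0$, let $j(p)$ be the least integer $j\ge0$
with $\rmin\gamma^j>p$, and let $L(p)=j(p)+1$. The
\emph{$\gamma$-escalator} of a user with arrival block~$t$ and value~$v$
broadcasts a bid with tip zero and fee cap
\[
\min\{v,\ \rmin\gamma^{j}\}
\]
for block $t+j$, for $j=0,1,\ldots,L(v)$, stopping once she is included.
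User~$i$ is \emph{$\gamma$-patient} if
$d_i\ge t_i+L(v_i)$.\footnote{Rising bids were proposed in
EIP-2593~\cite{Fin20}, and \cite{R20} discusses applying them to tips.
Here it is the fee cap that rises.}
\end{definition}

For $v\ge\rmin$ we have $L(v)=\lfloor\log_\gamma(v/\rmin)\rfloor+2$.

Independently of the instance and of each other, users are
\emph{stubborn} with probability~$\delta$ and \emph{flexible} otherwise.
Let $X_i=1$ if $i$ is stubborn and $X_i=0$ if not. Only~$i$
observes~$X_i$. A stubborn user runs the $\gamma$-escalator and does
nothing else. A flexible user can bid, negotiate, sign contracts and
make side payments as she likes.

\subsection{The Cartel}

A \emph{cartel strategy} is any rule, possibly randomized, that maps
what the miners have observed to blocks, fake transactions, messages and
transfers. The cartel may know the whole instance in advance and may
identify each user. It commits to its strategy, so its threats need not
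be credible. Any behavior by many separate miners is a special case.

\begin{definition}[Full, Open and Incriminating Blocks]
A block is \emph{full} if it has size~$2G$. A block that is not full is
\emph{open} if it includes every pending transaction with an eligible
broadcast bid, and \emph{incriminating} otherwise. The number of
incriminating blocks is denoted by~$D$.
\end{definition}

We assume that broadcasts reach the miners. A user omitted from an
incriminating block then knows that the intended allocation rule was not
followed. So $D=0$ is a minimal requirement for a cartel that wants to
go unnoticed.

\subsection{Equilibrium and Surplus}

An \emph{equilibrium} is a Bayes--Nash equilibrium among the flexible
users, given the cartel's strategy. We use only one of its consequences.
If user~$i$, when flexible, behaves exactly as a stubborn user would,
the outcome is distributed as it is conditional on $X_i=1$. This
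deviation cannot be profitable, and hence
\begin{equation}\label{eq:mimic}
\E[u_i]\ \ge\ \E[u_i\mid X_i=1]\ \ge\ 0 .
\end{equation}

Let $U=\sum_iu_i$ and let $B=\sum_kr_kg_k$ be the total burn. The
\emph{public surplus} is $U+B$. Let $W$ be the total value of the users
included by their deadlines. Let $\Pi$ be the cartel's profit: tips from
users plus net side payments, less the base fees of its fake
transactions. Transfers cancel, so
\begin{equation}\label{eq:account}
W=U+B+\Pi .
\end{equation}

\begin{definition}[Market-Clearing Welfare]
Let $A_t$ consist of the $G$ users of highest value who arrive at
block~$t$, or all of them if there are fewer. Then
$\OPT=\sum_t\sum_{i\in A_t}v_i$.
\end{definition}

This is the welfare of the outcome that~\cite{R20} takes as the ideal
for a transaction fee mechanism.

\section{Formal Analysis of EIP-1559 with a 100\% Miner}\label{s:main}

\subsection{The Guarantee}

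Two error terms appear throughout:
\[
\eps=\frac12\sqrt{\frac{1-\delta}{\delta G}}
\qquad\text{and}\qquad
\Delta=\frac{G\,r_1}{\eta}+GN\rmin .
\]
The first is small when $\delta G$ is large. The second is a one-time
term plus the cost of $N$ target-size blocks at the floor price.

\begin{theorem}[EIP-1559 Against a 100\% Miner]\label{t:main}
Let $\delta\in(0,1]$, and let either
\begin{itemize}
\item[(a)] $\gamma=1+\dfrac{\eta}{13}$ and
$\kappa=\dfrac{2+\eta}{2+2\eta}$; or
\item[(b)] $\gamma=1+\eta$ and $\kappa=1-\eta$.
\end{itemize}
Suppose all users are $\gamma$-patient. For every distribution over
instances, every cartel strategy and every equilibrium,
\[
\E[U+B]\ \ge\ \kappa(1-\eps)\,\E[\OPT]\;-\;\Delta\;-\;6GH\,\E[D].
\]
\end{theorem}

For $\eta=\frac18$, part~(a) gives $\kappa=\frac{17}{18}$ with a wait of
about 241 blocks per factor of ten in $v/\rmin$. Part~(b) gives
$\kappa=\frac78$ with about 20. For $v/\rmin=10^{10}$ and 12-second
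blocks, the waits are roughly eight hours and forty minutes.

The following corollary is immediate from~\eqref{eq:account}.

\begin{corollary}[Profit and Welfare]\label{c:welfare}
Under the hypotheses of Theorem~\ref{t:main}, suppose $D=0$ almost
surely. Then
\[
\E[W]-\E[\Pi]\ \ge\ \kappa(1-\eps)\,\E[\OPT]-\Delta .
\]
In particular, if the cartel does not lose money in expectation, the
right-hand side is a lower bound on expected welfare.
\end{corollary}

The proof of the theorem assigns to each block a number, its
\emph{toll}. Tolls bound what escalators pay
(Section~\ref{ss:toll}), and the burn nearly covers the tolls
(Section~\ref{ss:burn}). Both facts hold on every chain. A
probabilistic lemma then deals with the cartel's ability to react to
individual users (Section~\ref{ss:pivotal}).\footnote{Adding deviation
utilities to revenue is the standard smoothness method~\cite{ST13}.
Integration over price levels is also used in~\cite{BN25}.}

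\subsection{Escalators Pay at Most the Toll}\label{ss:toll}

Regard blocks $0$ and $N+1$ as open, with $r_0=r_1$ and with $r_{N+1}$
given by~\eqref{eq:update}.

\begin{definition}[Toll]
For $1\le k\le N$, let $s$ be the last open block with $s\le k$. The
\emph{toll} of block~$k$ is
\[
c_k=
\begin{cases}
\min\{r_s\gamma^{k-s},\ r_{k+1}\} &
\text{if $k$ is full and $k+1$ is open,}\\
r_s\gamma^{k-s} & \text{otherwise.}
\end{cases}
\]
\end{definition}

The toll of an open block is its base fee.

\begin{lemma}[Utility of an Escalator]\label{l:esc}
Whatever the cartel and the other users do, a stubborn user with
arrival block~$t$ and value~$v$ who is $\gamma$-patient has utility at
least
\[
\int_0^v\one\{c_{t+j(p)}\le p\}\,dp .
\]
\end{lemma}

\begin{proof}
She never pays more than~$v$. It therefore suffices to fix $p<v$, put
$k=t+j(p)$, and show that she is included at a price of at most~$p$
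whenever $c_k\le p$.

Because $j(p)\le j(v)$, we have $k+1\le t+L(v)\le N$, so she keeps
bidding through block $k+1$ unless included. Before block~$k$ her cap is
at most~$p$, so any inclusion there costs at most~$p$. From block~$k$ on
her cap exceeds~$p$. Her tip is zero, so she pays only the base fee. Let
$s$ be the last open block with $s\le k$. If $c_k\le p$, one of three
cases holds.

\emph{Case 1: $s=k$ and $r_k\le p$.} If she is still pending, the open
block~$k$ includes her at price~$r_k$.

\emph{Case 2: $s<k$ and $r_s\gamma^{k-s}\le p$.} Since
$p<\rmin\gamma^{k-t}$, we get $r_s<\rmin\gamma^{s-t}$. As
$r_s\ge\rmin$, it follows that $s>t$. Also $r_s\le p<v$. Her cap for the
open block~$s$ thus exceeds~$r_s$, and she is included before block~$k$.

\emph{Case 3: $k$ is full, $k+1$ is open and $r_{k+1}\le p$.} She is
included by block $k+1$, and $r_k<r_{k+1}\le p$.
\end{proof}

\subsection{The Burn Covers the Tolls}\label{ss:burn}

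The next lemma is elementary and may well be folklore. It relies on the
linear form of the update rule.

\begin{lemma}[Burn and Base Fees]\label{l:burn}
On every chain,
\[
G\sum_{k=1}^Nr_k+\frac{G\,r_{N+1}}{\eta}\ \le\ B+\Delta .
\]
\end{lemma}

\begin{proof}
The second entry of the maximum in~\eqref{eq:update} is at least
$(1-\eta)\rmin$, so the floor adds at most $\eta\rmin$ to it. Hence
\[
\frac G\eta\,(r_{k+1}-r_k)\le r_kg_k-Gr_k+G\rmin .
\]
Now sum over~$k$.
\end{proof}

\begin{lemma}[Burn and Tolls]\label{l:toll}
For either choice of $(\gamma,\kappa)$ in Theorem~\ref{t:main}, on every
chain,
\[
\kappa\,G\sum_{k=1}^N\min\{c_k,H\}\ \le\ B+\Delta+6GHD .
\]
\end{lemma}

\begin{proof}
In both cases $\gamma\le\beta$. Because $\eta\le\frac18$,
\begin{equation}\label{eq:cubic}
(1-\eta)\beta^2=1+\eta-\eta^2-\eta^3\ \ge\ 1+\eta/2 .
\end{equation}
A \emph{gap} is a maximal nonempty interval of blocks that are not open.
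Let $s$ denote the open block just before the gap under consideration.

\medskip\noindent\emph{Gaps with incriminating blocks.}
Suppose a gap contains $d\ge1$ incriminating blocks, and let $k$ belong
to it. At most $d+1$ of the blocks $s,\ldots,k-1$ are not full.
By~\eqref{eq:cubic}, $(1-\eta)/\beta\ge\beta^{-3}$, and so
\[
r_k\ \ge\ r_s\beta^{k-s}\left(\frac{1-\eta}{\beta}\right)^{d+1}
\ \ge\ r_s\beta^{\,k-s-3(d+1)} .
\]
It follows that $c_k\le r_s\beta^{k-s}\le r_{k+3(d+1)}$ whenever
$k+3(d+1)$ is also in the gap. At most $3(d+1)\le6d$ blocks of the gap
fail this condition. Therefore
\begin{equation}\label{eq:dirty}
\sum_{k\in\text{gap}}\min\{c_k,H\}\ \le\ \sum_{k\in\text{gap}}r_k+6Hd .
\end{equation}

Every other gap is a run of full blocks $s+1,\ldots,s+m$. Put
$x=r_{s+1}\ge(1-\eta)r_s$. Then
\begin{equation}\label{eq:run}
r_{s+j}=x\beta^{j-1}\quad(1\le j\le m+1),\qquad
c_{s+j}\le\frac{x\gamma^j}{1-\eta}\quad(1\le j\le m).
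\end{equation}

\medskip\noindent\emph{Case (b).}
By~\eqref{eq:run}, each block~$k$ of a run has
$c_k\le\frac{\beta}{1-\eta}r_k=r_k+\frac{2\eta}{1-\eta}r_k$. A full
block burns $2Gr_k$, so the base fees of the full blocks sum to at most
$B/(2G)$. Combining this with~\eqref{eq:dirty} and Lemma~\ref{l:burn},
\[
G\sum_k\min\{c_k,H\}\ \le\ G\sum_kr_k+\frac{\eta B}{1-\eta}+6GHD
\ \le\ \frac{B}{1-\eta}+\Delta+6GHD .
\]
Multiplying by $\kappa=1-\eta$ finishes this case.

\medskip\noindent\emph{Case (a).}
Here $\kappa\beta=1+\eta/2$ and $(1-\kappa)\beta=\eta/2$. We claim that
every run satisfies
\begin{equation}\label{eq:claim}
\kappa\sum_{j=1}^mc_{s+j}\ \le\
\sum_{j=1}^mr_{s+j}+(1-\kappa)\,r_{s+m+1} .
\end{equation}

If $m=1$, then $c_{s+1}\le r_{s+2}=\beta x$. The left side is at most
$(1+\eta/2)x$, which equals the right side.

Let $m\ge2$. By~\eqref{eq:cubic},
$\gamma^3\le1+\eta/4\le(1-\eta)\beta^2$. With $\gamma\le\beta$
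and~\eqref{eq:run}, this gives $c_{s+j}\le r_{s+j}$ for $3\le j\le m$.
For the first two blocks of the run, $\eta\le\frac18$ gives
\[
\gamma+\gamma^2=2+\frac{3\eta}{13}+\frac{\eta^2}{169}
\ \le\ 2+0.24\,\eta\ \le\ 2+\frac\eta2-2\eta^2-\frac{\eta^3}{2}
=(1-\eta)\beta\left(2+\frac\eta2\right).
\]
Using $2\kappa\beta=1+\beta$ and $\kappa\le1$, we obtain
\[
\kappa(c_{s+1}+c_{s+2})\ \le\ \kappa\beta\left(2+\frac\eta2\right)x
\ \le\ (1+\beta)x+\frac\eta2\,\beta x
=r_{s+1}+r_{s+2}+(1-\kappa)r_{s+3}.
\]
Since $r_{s+3}\le r_{s+m+1}$, the claim follows.

An open block~$k$ has $\kappa c_k=r_k-(1-\kappa)r_k$. The subtracted
term cancels the last term of~\eqref{eq:claim} for the run, if any, that
ends at block $k-1$. Only a run that ends at block~$N$ is left
uncancelled. Summing over all open blocks and gaps,
\[
\kappa\sum_k\min\{c_k,H\}\ \le\ \sum_kr_k+(1-\kappa)r_{N+1}+6HD .
\]
As $1-\kappa\le1/\eta$, Lemma~\ref{l:burn} completes the proof.
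\end{proof}

\subsection{Threats Against Individual Users}\label{ss:pivotal}

Inequality~\eqref{eq:mimic} involves the chain that results when user~$i$
is stubborn, and the cartel can make the tolls depend on that event. It
cannot make one toll depend strongly on many users at
once.\footnote{That independent noise leaves few players pivotal is an
idea of Fudenberg, Levine and Pesendorfer~\cite{FLP98} and of Al-Najjar
and Smorodinsky~\cite{AS00}. Feldman et al.~\cite{FILRS16} use noise to
prove efficiency in large games. Part~(i) of the lemma is arranged so
that the resulting error is multiplicative.}

\begin{lemma}[Few Users Are Pivotal]\label{l:pivotal}
Let $S$ be a set of at most $G$ users, and let $Z$ be any
$\{0,1\}$-valued random variable, possibly dependent on the $X_i$'s.
Then $\sum_{i\in S}\E[Z\mid X_i=1]$ is at most each of
\[
\text{(i)}\quad G\,\E[Z]+\eps|S|,
\qquad\qquad
\text{(ii)}\quad |S|\,\E[Z]+\eps G .
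\]
\end{lemma}

\begin{proof}
Let $Y=\sum_{i\in S}X_i$. For every $a\ge0$,
\[
\delta\sum_{i\in S}\E[Z\mid X_i=1]=\E[ZY]\le a\,\E[Z]+\E[(Y-a)^+].
\]
For (ii), take $a=\E[Y]=\delta|S|$. Then
\[
\E[(Y-a)^+]=\tfrac12\E|Y-a|\le\tfrac12\sqrt{\delta(1-\delta)G}
=\delta\eps G .
\]
For (i), take $a=\delta G$. Let $\phi(y)=(y-a)^+$ and
$f(n)=\E[\phi(Y_n)]$, where $Y_n$ is binomial with parameters $n$
and~$\delta$. The difference
$f(n+1)-f(n)=\delta\,\E[\phi(Y_n+1)-\phi(Y_n)]$ is nondecreasing in~$n$
because $\phi$ is convex. Also $f(0)=0$, and $f(G)\le\delta\eps G$ by
the preceding calculation. Hence
$f(|S|)\le\frac{|S|}{G}f(G)\le\delta\eps|S|$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:main}}

Condition on the instance; the $X_i$'s remain independent. For a
block~$t$ and a level $p\in[0,H)$, let $S_{t,p}=\{i\in A_t:v_i>p\}$, a
set of at most $G$ users. Sums over~$t$ below are restricted to blocks
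for which this set is nonempty. For these, $t+j(p)<N$, and we define
$Z_{t,p}=\one\{c_{t+j(p)}>p\}$.

Stubborn users have nonnegative utility. Lemma~\ref{l:esc} and then
Lemma~\ref{l:pivotal}(i) give
\begin{align*}
\sum_i\E[u_i\mid X_i=1]
&\ge\int_0^H\sum_t\sum_{i\in S_{t,p}}
\bigl(1-\E[Z_{t,p}\mid X_i=1]\bigr)\,dp\\
&\ge(1-\eps)\int_0^H\sum_t|S_{t,p}|\,dp
-G\,\E\!\left[\int_0^H\sum_tZ_{t,p}\,dp\right].
\end{align*}
The first integral equals $\OPT$. For fixed~$p$, the map
$t\mapsto t+j(p)$ is injective, so the second integral is at most
\[
\int_0^H\sum_{k=1}^N\one\{c_k>p\}\,dp=\sum_{k=1}^N\min\{c_k,H\}.
\]

Now average over instances. By~\eqref{eq:mimic} and $\kappa\le1$,
\[
\E[U]\ \ge\ \kappa\sum_i\E[u_i\mid X_i=1]
\ \ge\ \kappa(1-\eps)\,\E[\OPT]
-\E\!\left[\kappa\,G\sum_k\min\{c_k,H\}\right].
\]
By Lemma~\ref{l:toll}, the last expectation is at most
$\E[B]+\Delta+6GH\,\E[D]$. \qed

\section{Can the Guarantee Be Improved?}\label{s:limits}

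The examples in this section use one device.

\begin{definition}[Wall]
The cartel \emph{builds a wall} in a block by creating $2G$ fake
transactions with cap and tip equal to~$H$, and then following the
intended allocation rule with ties broken in favor of real
transactions.
\end{definition}

No user enters such a block for less than~$H$. If the base fee is at
most~$H$ she must match the fake bids, and otherwise the base fee itself
exceeds~$H$.

The cartels below make no side deals. Each of their blocks is one that
an honest miner could build if the fake transactions were real. The
examples thus satisfy a much stronger notion of undetectability than
$D=0$.

\subsection{The Constant Is Tight}

\begin{prop}[Tightness of $17/18$]\label{p:tight}
Let $\eta$ be rational, $\kappa=\frac{2+\eta}{2+2\eta}$ and $\xi>0$.
There are instances with $G$, $N$ and $H/\rmin$ arbitrarily large, with
$\gamma$-patient users whose deadlines all equal~$N$, and with
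$\Delta\le\xi\,\OPT$, for which some cartel strategy has an equilibrium
satisfying
\[
D=0,\qquad U=0,\qquad B\le(\kappa+\xi)\OPT,\qquad
\E[W]=(1-\delta)\OPT .
\]
\end{prop}

\begin{proof}
Choose $N$ even and $G$ so that $G\eta/\beta$ is an integer. In each of
the first $N-L(H)$ blocks, $G$ users of value~$H$ arrive. Let
$r_1=(1+\theta)H$, where $0<\theta<\eta$. The cartel builds a wall in
every block. In odd blocks it also creates $G\eta/\beta$ fake
transactions whose cap equals the base fee. Each flexible user bids a
cap and tip of~$H$ in the first even block available to her.

Inductively, an odd block has base fee $r_1>H$. It contains only the
$G\eta/\beta$ extra fake transactions, so it multiplies the base fee by
$1+\eta(\eta/\beta-1)=1/\beta$. The next block has base fee
$r_1/\beta<H$. It is full, and it restores the base fee to~$r_1$.

At most $2G$ flexible users bid in an even block, so all are included at
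price~$H$. Stubborn users are never included. Every user has utility
zero and the walls rule out anything better, so this is an equilibrium.
Finally,
\[
B=\frac N2\left(\frac{G\eta}{\beta}\,r_1+2G\,\frac{r_1}{\beta}\right)
=(1+\theta)\kappa NGH,
\qquad \OPT=(N-L(H))\,GH .
\]
Take $\theta$ small, then $H/\rmin$ large, and then $N$ large.
\end{proof}

This cartel makes an expected profit whenever $\delta<1-\kappa-\xi$.
Choosing $\delta$ just below that threshold shows that no constant
larger than~$\kappa$ can replace it in the welfare bound of
Corollary~\ref{c:welfare} for all~$\delta$.

\subsection{Patient and Stubborn Users Are Both Needed}

\begin{prop}[Logarithmic Patience Is Necessary]\label{p:patience}
Let $K$ be an integer with $0\le K\le\log_\beta(H/\rmin)-m$, where
$m\ge0$. Suppose users can wait only $K$ blocks after their arrival
block. Whatever bids of at most their value stubborn users make, there
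are an instance, a cartel strategy and an equilibrium with $D=0$ and
\[
U+B\ \le\ \frac{2\beta^{1-m}}{\eta}\,\OPT .
\]
\end{prop}

\begin{proof}
Let $r_1=\rmin$ and $N=K+1$, and let $G$ users of value~$H$ arrive at
block~1. The cartel builds a wall in every block, and flexible users
pay~$H$ in block~1. This is an equilibrium with $U=0$ and $\OPT=GH$. The
burn is
\[
B=2G\rmin\,\frac{\beta^{K+1}-1}{\eta}\le\frac{2GH\beta^{1-m}}{\eta}.
\qedhere
\]
\end{proof}

In this example $\Delta/\OPT\to0$ as $H/\rmin\to\infty$. So any positive
constant guarantee for arbitrary demand requires the wait of
Theorem~\ref{t:main}(b), less a constant number of blocks.

\begin{prop}[Stubborn Users Are Necessary]
If $\delta=0$, then even with all deadlines equal to~$N$ there are an
instance, a cartel strategy and an equilibrium with $D=0$ and
$U+B=(\rmin/H)\,\OPT$.
\end{prop}

\begin{proof}
Use the arrivals of Proposition~\ref{p:tight}, with $r_1=\rmin$. The
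cartel builds a wall in a block if some eligible bid would pay less
than~$H$. Otherwise it follows the intended allocation rule with no fake
transactions. It is an equilibrium for every user to pay~$H$ on arrival.
Then no wall is built, no block exceeds the target, and each user's
transaction burns~$\rmin$.
\end{proof}

\subsection{Impatient Users and Stationary Demand}

In the 100\% miner thought experiment of~\cite{R20}, users are myopic
and demand is the same in every block. This setting has a tight constant
of its own. Call an instance \emph{stationary and impatient} if the same
multiset of values arrives at each of the $N$ blocks and $d_i=t_i$ for
all~$i$. Stubborn users now bid once, with a cap equal to their value
and a tip of zero. Let
\[
\rho=\frac{\ln\beta}{\ln(\beta/(1-\eta))},
\]
which is about $0.469$ for $\eta=\frac18$.\footnote{The count of
non-full blocks behind this constant is the one that gives the bound
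$2(1-\rho)G\approx1.063\,G$ on average block size in~\cite{LRMP23}.}

\begin{theorem}[Impatient Users]\label{t:impatient}
Let $\delta\in(0,1]$. For every stationary and impatient instance, every
cartel strategy, and every equilibrium in which $D=0$ almost surely,
\[
\E[U+B]\ \ge\ \rho\,\OPT-\eps GHN-\Delta
-\frac{GH}{2\eta}\ln\frac{H}{\rmin}.
\]
The constant $\rho$ cannot be increased.
\end{theorem}

\begin{proof}
Let $V=\OPT/N\le GH$, and let $N_o$ count the open blocks among
$1,\ldots,N$. A stubborn user arriving at block~$t$ has utility at least
$\int_0^{v_i}\one\{t\text{ is open and }r_t\le p\}\,dp$. Apply
Lemma~\ref{l:pivotal}(ii) to the set $S_{t,p}$ and the complement of
this event. Integrating over $p\in[0,H]$, summing over~$t$ and
using~\eqref{eq:mimic},
\[
\E[U]\ \ge\
\E\Bigl[\sum_{t\text{ open}}\ \sum_{i\in A_t}(v_i-r_t)^+\Bigr]
-\eps GHN .
\]
For every~$t$ we have $\sum_{i\in A_t}(v_i-r_t)^++Gr_t\ge V$.
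Lemma~\ref{l:burn} therefore gives
\begin{equation}\label{eq:imp}
\E[U+B]\ \ge\ \E\!\left[VN_o+\frac{G\,r_{N+1}}{\eta}\right]
-\eps GHN-\Delta .
\end{equation}
Every block is full or open, so
$r_{N+1}\ge\rmin\,\beta^{N-N_o}(1-\eta)^{N_o}$. Using
$\ln(\beta/(1-\eta))\ge2\eta$ and $\ln z\le z$,
\[
N_o\ \ge\ \rho N-\frac1{2\eta}\ln\frac{r_{N+1}}{\rmin}
\ \ge\ \rho N-\frac1{2\eta}
\left(\ln\frac H{\rmin}+\frac{r_{N+1}}H\right).
\]
Substituting into~\eqref{eq:imp} and using $V\le GH$ proves the bound.

For tightness, let $yG$ users of value~$H$ arrive at each block, where
$0<y<1$, and let $r_1=2\rmin$. The cartel builds a wall when
$r_k\le2\rmin$, and otherwise follows the intended rule with no fake
transactions. It is an equilibrium for flexible users to pay~$H$ in
blocks with a wall and the base fee in the others.

The base fee stays between $2(1-\eta)\rmin$ and $2\beta\rmin$. A block
without a wall multiplies it by $1-\eta+\eta y$. As $N\to\infty$, the
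fraction of such blocks therefore tends to
\[
\frac{\ln\beta}{\ln\bigl(\beta/(1-\eta+\eta y)\bigr)},
\]
which tends to~$\rho$ as $y\to0$. Users gain only in these blocks, and
$B\le4\beta GN\rmin$ while $\OPT=yGHN$. Choose $y$ small, then $G$ and
$H/\rmin$ large, and then $N$ large. The burn and all three error terms
become negligible relative to $\OPT$.
\end{proof}

In the last example, for small~$\delta$, the cartel collects more than
half of the monopoly revenue while burning almost nothing. With myopic
users, then, the burn does not make hidden monopoly pricing expensive.
The informal argument of~\cite{R20} needs users who can wait.

\section{Alternative Designs}\label{s:alt}

\subsection{Paying the Base Fee Forward}\label{ss:forward}

Base fees could be paid to the miners of later blocks instead of being
burned. This leaves all the single-block guarantees of EIP-1559
intact~\cite{R20}. The guarantee of this report separates the two
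designs.

\begin{prop}[The Guarantee Scales with the Burn]
Suppose a fraction $\sigma\in[0,1]$ of all base fees is returned to
miners, so that the public surplus is $U+(1-\sigma)B$. Under the
hypotheses of Theorem~\ref{t:main}(a), its expectation is at least
$1-\sigma$ times the bound in that theorem. For rational~$\eta$, the
constant $(1-\sigma)\kappa$ is tight.
\end{prop}

\begin{proof}
The refund changes neither the cartel's available strategies nor the
users' utilities. Since $\E[U]\ge0$, we have
$\E[U+(1-\sigma)B]\ge(1-\sigma)\,\E[U+B]$. Tightness follows from
Proposition~\ref{p:tight}, in which $U=0$.
\end{proof}

The constant is also zero for a first-price auction. Nothing is burned,
so a wall in every block is free, and it leaves users of value~$H$ with
no utility however long they can wait.

\subsection{Other Update Rules}

\begin{remark}[Block Elasticity]
Let the maximum block size be an integer $\omega G$ with $\omega>1$, and
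take $\gamma=1+(\omega-1)\eta$, the factor by which a full block now
raises the base fee. When $D=0$, Theorem~\ref{t:main}(b) still holds
with $\kappa=1-\eta$. Only case~(b) of Lemma~\ref{l:toll} changes. A
full block has $c_k\le r_k+\frac{\omega\eta}{1-\eta}r_k$, the base fees
of full blocks sum to at most $B/(\omega G)$, and $\omega$ cancels. So
more elastic blocks give the same constant with a shorter wait.
\end{remark}

\begin{remark}[The Exponential Rule]
Suppose the base fee is instead multiplied by $e^{\eta(g_k-G)/G}$. The
construction of Proposition~\ref{p:tight} then works with empty odd
blocks, and it burns $(1+\theta)e^{-\eta}NGH$. For $\eta=\frac18$, the
exponential rule therefore cannot guarantee more than
$e^{-1/8}\approx0.882$. By this measure the deployed linear rule, at
$\frac{17}{18}\approx0.944$, is the better one.
\end{remark}

\section{Additional Remarks}\label{s:add}

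\subsection{Price-Taking Users and Offline Benchmarks}\label{ss:offline}

Stubborn users are needed only because the cartel can react to a single
deviation. Suppose instead that users take the chain as given. Fix an
instance and a random outcome with $D=0$. Assume that each user's
expected utility is nonnegative, and is at least what she would expect
from any $\gamma$-escalator that runs between her arrival and her
deadline, were it included in the first open block of this chain for
which it is eligible.

Take any schedule that places at most $G$ users in each block and places
user~$i$, if at all, between blocks $t_i$ and $d_i-L(v_i)$. For either
choice of $(\gamma,\kappa)$,
\[
\E[U+B]\ \ge\ \kappa\cdot(\text{total value of the scheduled users})
-\Delta .
\]
To see this, repeat the proof of Theorem~\ref{t:main} with $A_t$ equal
to the set of users scheduled in block~$t$, each starting her escalator
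there. No conditioning on $X_i$ occurs, and the bound $|S_{t,p}|\le G$
replaces Lemma~\ref{l:pivotal}.

\subsection{Inclusion Lists}

Under the FOCIL proposal~\cite{FOCIL}, attesters reject a block that has
room for a listed, valid transaction and omits it. If the lists always
contained every eligible broadcast transaction, $D=0$ would be a
consensus rule. Theorem~\ref{t:main} would then apply to a monopolist
builder whether or not it cares about being seen. Real lists have
bounded size and their authors can be bribed~\cite{SMT25}. Such failures
enter the theorem through the term $6GH\,\E[D]$.

\subsection{What the Theorem Does Not Say}

The guarantee is for user utility and burn together. It does not promise
low fees: in Proposition~\ref{p:tight}, the entire public surplus is
burned. If the burn is viewed as a refund to ETH holders and the cartel
holds a $\sigma$ fraction of all ETH, Section~\ref{ss:forward} gives the
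share left to everyone else. The model also leaves out unequal gas
limits, preferences over position within a block, and demand that
responds to the history of the chain.

\section{Conclusions}\label{s:conc}

Does EIP-1559 offer any protection once mining is fully centralized? In
the model studied here it does, provided that users can wait and some of
them refuse to negotiate. Up to the error terms, a cartel must leave
$17/18$ of the market-clearing welfare to users and the burn, or else
produce evidence of censorship in proportion to the shortfall. Spare
room in blocks makes censorship visible, and the burned, adaptive base
fee makes that room expensive to hide. The stubborn behavior that the
proof needs is simple enough to be a wallet's default setting.

Three questions remain open. We do not know the best constant at the
shorter wait of Theorem~\ref{t:main}(b), only that it lies between $7/8$
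and $17/18$. We do not know the best trade-off between wait and surplus
over all update rules. And it would be useful to find the tight constant
for transactions of unequal size.

\end{document}
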